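# How Many Links Saturate? Congestion in Cournot–Stackelberg Markets with Pivotal Producers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider markets with affine demand, joined by links of finite symmetric capacity. Each market hosts one producer with constant marginal cost. The producers choose quantities, and a system operator then dispatches flows to maximize welfare. We ask how many links are saturated in the possibly mixed equilibria when all producers are pivotal, that is, when no market can import all that it would demand at marginal cost.

First, for every linear flow model, the expected number of saturated links is at least the sum of the normalized markups minus one. Second, suppose that flows are freely controllable and that each link becomes small relative to its end markets, while total capacity stays comparable to total market size and producers stay uniformly pivotal. Then, on every topology and in every equilibrium, the expected fraction of capacity that is saturated tends to one. If the markets also differ only in size and can import the same share of their demand, the distribution of prices converges to an explicit law that depends on neither the topology nor the equilibrium. For the same data, the simultaneous-move model predicts one price and no trade. Finally, on large complete networks with identical markets and lines, imposing Kirchhoff's second law makes both the price dispersion and the fraction of saturated links vanish.

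## I. Introduction

Congestion in a network of markets is usually attributed to differences in cost or demand. Como, Fagnani, Massai, and Vanelli [1] study Cournot producers together with a welfare-maximizing system operator (SO), and prove that any price difference requires a saturated link. They observe that this holds whether the SO moves simultaneously with the producers or after them. In the second, Cournot–Stackelberg, timing, congestion has a further source: a producer can withhold output until imports reach their limit. Pure equilibria may then fail to exist [1, Section IV-C], and little is known about the mixed ones.

We ask how much congestion this behavior creates. One might expect little when similar markets are densely interconnected, since each producer then has many rivals and there is no reason to trade. We show that nearly the whole network can be saturated in every equilibrium.

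Throughout, demand is affine, capacities are symmetric, and each market has one pivotal producer with constant marginal cost. We prove four results, each valid in all mixed equilibria.

1. On every network, the sum of the normalized markups lies between the expected values of two integers that count binding constraints. Hence the expected number of saturated links grows at least linearly with the number of markets when import ratios are bounded away from one (Theorem 1).
2. With controllable flows, splitting a given import capacity among many small links saturates almost all of it. Markets may be heterogeneous and the graph is arbitrary (Theorem 2, our main result).
3. In that limit, if markets differ only in size and have a common import ratio, prices follow an explicit universal law (Theorem 3).
4. On the complete network with identical markets and lines, Kirchhoff's second law asymptotically restores a single price, although it only restricts the SO (Theorem 4).

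Total capacity need not be small in these results: a market may be able to import any fixed share below 100% of its demand. The key step is to show that, with small controllable links, each price is almost determined by the local output alone. Producers can then in effect set prices, and they undercut any tie with their neighbors.

#### Related work

Borenstein, Bushnell, and Stoft [2] showed that two identical markets joined by a small line have no pure equilibrium, and studied mixed equilibria numerically. Downward, Zakeri, and Philpott [3] characterized the capacities for which the uncongested Cournot outcome remains an equilibrium on a radial network. We are not aware of an earlier description of mixed equilibria on general networks.

Residual demand slopes for a given set of binding constraints are studied in [4], [5]. For supply function equilibria in symmetric radial networks, Holmberg and Philpott [6] relate offers to the expected number of nodes integrated with a given node. Lin and Bitar [7] bound markups in a simultaneous-move model without pivotal suppliers. The trace argument in Theorem 1 parallels the degrees-of-freedom formula for the fused lasso [8].

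The law in Theorem 3 solves an equal-profit condition of the type introduced by Varian [9] and Burdett and Judd [10]. The price game that emerges in our limit is a version of the Bertrand networks of Babaioff, Lucier, and Nisan [11], whose equilibria can involve exponentially many price intervals [12]. Here that game is derived from quantity competition, and its aggregate outcome is identified without assuming symmetric strategies.

Our proofs use the fact that dispatch is dual to total variation denoising [13] on a graph. Lemma 4 is in the spirit of mean-field approximations on graphs of large degree [14]. Summing deviation inequalities so that pairwise terms cancel is a familiar device for zero-sum polymatrix games [15].

#### Structure of the paper and notation

Section II sets up the game. Section III treats arbitrary networks, Section IV networks with small links, and Section V the complete network under two flow models. Section VI lists open questions.

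A prime denotes transposition, $e_j$ is the $j$-th unit vector, $\mathbf 1$ is the all-one vector, and $1[\cdot]$ is an indicator. We write $t^+=\max\{t,0\}$.

## II. Model and problem statement

### A. Market network

Markets $\mathcal M=\{1,\dots,m\}$, $m\ge2$, and links $\mathcal L$ form a connected simple graph. Link $k$ is oriented from $\sigma_k$ to $\tau_k$ and has capacity $c_k>0$ in each direction. The incidence matrix $B$ has columns $e_{\tau_k}-e_{\sigma_k}$. Let $C_{jh}=C_{hj}$ be the capacity of the link joining $j$ and $h$, or zero if there is none, and let $d_j=\sum_hC_{jh}$.

As in [1], a flow model is a matrix $H$ with $BH=B$. An action $y$ of the SO produces flows $f=Hy$, which must satisfy $|f_k|\le c_k$, and net imports $r=By=Bf$. Link $k$ is *saturated* if $|f_k|=c_k$. The feasible net imports form a polytope $\mathcal R\ni0$, on which $\mathbf 1'r=0$ and $|r_j|\le d_j$. The choice $H=I$ describes controllable flows, and another choice gives DC power flow.

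### B. Producers and system operator

Market $j$ has inverse demand $\Phi_j(z)=\alpha_j-\beta_jz$, with $\beta_j>0$. Its producer supplies $x_j\ge0$ at cost $\gamma_jx_j$, where $0<\gamma_j<\alpha_j$. Consumption is $z=x+r$ and, as in [1], its sign is unconstrained. Put
$$N_j=1/\beta_j,\qquad N=\sum_jN_j,\qquad D_j(t)=N_j(\alpha_j-t),\qquad a_j=\alpha_j-\gamma_j .$$
We call $N_j$ the *size* of market $j$ and write $\langle g_j\rangle=\sum_jN_jg_j/N$ for size-weighted averages. The currency is chosen so that $\max_ja_j=1$.

**Assumption 1.** Every producer is *pivotal*: the import ratio $\rho_j=d_j/D_j(\gamma_j)$ is less than one.

This assumption is in force throughout. Define
$$\delta=\min_ja_j(1-\rho_j),\qquad \eta=\max_{j,h}\frac{C_{jh}}{N_j}.$$
Thus $\delta$ is the margin by which producers are pivotal, and $\eta$ measures the largest link relative to its end markets. Note that $d_j\le N_j$ and $\delta,\eta\in(0,1]$.

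Given $x$, the SO maximizes the Walrasian welfare $\sum_j\big(\int_0^{z_j}\Phi_j(s)\,ds-\gamma_jx_j\big)$. Let $r(x)$ and $p(x)$ be the resulting net imports and prices, and let $\Delta_k=p_{\tau_k}-p_{\sigma_k}$. The next lemma collects standard facts. Implication (1) is the case $H=I$ of [1, Theorem 3].

**Lemma 1.** The maps $r(x)$ and $p(x)$ are single-valued and continuous. Moreover:

(i) $r(x)$ maximizes $p(x)'r$ over $\mathcal R$.

(ii) $|p_j(x+\varepsilon e_j)-p_j(x)|\le\beta_j|\varepsilon|$.

(iii) If $H=I$, every optimal flow satisfies
$$\Delta_k\ne0\ \Longrightarrow\ f_k=c_k\operatorname{sgn}\Delta_k,\tag{1}$$
and the function
$$J_x(q)=\sum_j\Big(\frac{N_j}2(\alpha_j-q_j)^2+x_jq_j\Big)+\sum_kc_k|q_{\tau_k}-q_{\sigma_k}|$$
satisfies, for all $q\in\mathbb R^m$,
$$J_x(q)-J_x(p(x))\ge\frac12\sum_jN_j\,(q_j-p_j(x))^2.\tag{2}$$

*Proof.* Completing the square shows that $r(x)$ is the projection of $(N_j\alpha_j-x_j)_j$ onto $\mathcal R$ in the Euclidean norm with weights $\beta_j$. The residual is $(N_jp_j)_j$. Both the projection and its residual are nonexpansive, which gives continuity and (ii). The optimality condition is (i), and it yields (1) when $H=I$.

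The first sum in $J_x$ has gradient $x-z=-r(x)$ at $p(x)$ and Hessian $\operatorname{diag}(N_j)$. The second sum is at least $q'r(x)$, with equality at $q=p(x)$. This proves (2). ∎

### C. Cournot–Stackelberg equilibria

Producer $j$ earns $x_j(p_j(x)-\gamma_j)$. An *equilibrium* is a mixed Nash equilibrium of this game, with pure equilibria as a special case. We regard it as a random vector $x$ with independent entries. Write $p=p(x)$, let $v_j$ be the expected profit of producer $j$, and set
$$P_j=\mathbb E[p_j\mid x_j].$$
The variables $P_1,\dots,P_m$ are independent.

**Lemma 2.** An equilibrium exists. In every equilibrium, almost surely,
$$x_j(P_j-\gamma_j)=v_j\ge N_ja_j^2(1-\rho_j)^2/4,\tag{3}$$
$$\frac{\beta_jx_j}{a_j},\ \frac{P_j-\gamma_j}{a_j}\in\Big[\frac{(1-\sqrt{\rho_j})^2}2,\frac{(1+\sqrt{\rho_j})^2}2\Big].\tag{4}$$
In particular, $0<x_j\le2N_j$ and $P_j-\gamma_j\ge\delta^2/8$.

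*Proof.* Since $|r_j|\le d_j$,
$$a_j(1-\rho_j)\le p_j-\gamma_j+\beta_jx_j\le a_j(1+\rho_j).\tag{5}$$
Outputs above $N_ja_j(1+\rho_j)$ always make a loss and can be discarded. A game with compact action intervals and continuous payoffs has a mixed equilibrium [16].

Almost every output that is played earns $v_j$. By (5), the output $N_ja_j(1-\rho_j)/2$ earns at least the right-hand side of (3). The two numbers in (4) are therefore positive, with product at least $(1-\rho_j)^2/4$ and sum at most $1+\rho_j$. So they lie between the roots of $t(1+\rho_j-t)=(1-\rho_j)^2/4$, which is (4). The last claim follows from (3) and (4). ∎

## III. Markups and the number of saturated links

In this section $H$ is arbitrary. The *normalized markup*, or conduct parameter, of producer $j$ is
$$\theta_j=\mathbb E\Big[\frac{p_j-\gamma_j}{\beta_jx_j}\Big]=\mathbb E\Big[\frac{v_j}{\beta_jx_j^2}\Big].$$

Let $\mathcal F^+(x)$ be the smallest face of $\mathcal R$ containing $r(x)$, and let $\mathcal F^-(x)$ be the face on which $p(x)'r$ is maximal. Then $\mathcal F^+\subseteq\mathcal F^-$ by Lemma 1(i). Set $\nu^\pm=m-\dim\mathcal F^\pm$.

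Thus $\nu^+$ counts the independent binding constraints, including $\mathbf 1'r=0$. For $H=I$, $\nu^-$ counts the *price groups*, the components left after deleting all links with $\Delta_k\ne0$. Finally, let $S(x)$ be the least number of saturated links in an optimal dispatch.

**Theorem 1.** Under Assumption 1, for every flow model and every equilibrium,
$$\mathbb E\,\nu^-\le\sum_j\theta_j\le\mathbb E\,\nu^+\le1+\mathbb E\,S.\tag{6}$$
Consequently,
$$\mathbb E\,S\ge\sum_j\Big(\frac{1-\sqrt{\rho_j}}{1+\sqrt{\rho_j}}\Big)^2-1.\tag{7}$$

*Proof.* Let $V^\pm$ be the linear space parallel to $\mathcal F^\pm(x)$, let $\Lambda=\operatorname{diag}(\sqrt{\beta_j})$, and let $\Pi^\pm$ be the orthogonal projector onto $(\Lambda V^\pm)^\perp$. Its trace is $\nu^\pm$.

Fix $x$, and let $\tilde r,\tilde p$ correspond to $\tilde x=x+\varepsilon e_j$. The polytope has finitely many faces, and $r,p$ are continuous. Hence, for small $|\varepsilon|>0$,
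$$\mathcal F^+(x)\subseteq\mathcal F^+(\tilde x)\subseteq\mathcal F^-(\tilde x)\subseteq\mathcal F^-(x).$$
Both $p$ and $\tilde p$ thus define constant functionals on $\mathcal F^-(\tilde x)$. It follows that $p-\tilde p$ is orthogonal to $V^+$ and to $\tilde r-r$, and that $\tilde r-r\in V^-$. Write
$$u=\Lambda^{-1}(p-\tilde p)=b+\Lambda(\tilde r-r),\qquad b=\varepsilon\Lambda e_j .$$
Then $\|u\|^2=u'b=\varepsilon(p_j-\tilde p_j)$, $\Pi^+u=u$, and $\Pi^-u=\Pi^-b$. Therefore $\|\Pi^-b\|\le\|u\|\le\|\Pi^+b\|$, that is,
$$\beta_j\Pi^-_{jj}\le\frac{p_j-\tilde p_j}{\varepsilon}\le\beta_j\Pi^+_{jj}.\tag{8}$$

In equilibrium, $G(\xi)=\mathbb E\,p_j(\xi,x_{-j})-\gamma_j$ is at most $v_j/\xi$ for all $\xi>0$, with equality at almost every played output. At such an output,
$$\frac{G(\xi)-G(\xi+\varepsilon)}\varepsilon\ge\frac{v_j}{\xi(\xi+\varepsilon)}\qquad(\varepsilon>0),$$
and the opposite inequality holds for small $\varepsilon<0$. The quotients in (8) are bounded by Lemma 1(ii). Fatou's lemma, applied as $\varepsilon\to0$ from each side, gives
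$$\mathbb E[\Pi^-_{jj}\mid x_j]\le\frac{v_j}{\beta_jx_j^2}\le\mathbb E[\Pi^+_{jj}\mid x_j].$$
Taking expectations and summing over $j$ proves the first two inequalities in (6).

Next, take an optimal $y$ with $S$ saturated links. If $Hw$ vanishes on those links, then $y\pm\varepsilon w$ is feasible for small $\varepsilon$, so $Bw\in V^+$. Such vectors $w$ form a space of codimension at most $S$, and $B$ has rank $m-1$. Thus $\dim V^+\ge m-1-S$, which completes (6). Finally, (7) follows from (4) and (6). ∎

**Remark 1.** If $\nu^-=\nu^+$ almost surely and $H=I$, the normalized markups add up exactly to the expected number of price groups. In the simultaneous game of [1], the first-order conditions give $\theta_j=1$ for all $j$, however many links are saturated.

## IV. Networks with small links

Theorem 1 forces a positive fraction of the links to saturate on large sparse networks whose import ratios are bounded away from one. When markets have many neighbors it says little, because its bound never exceeds $m-1$. We now show that far more is true in that case. Throughout this section, $H=I$ and an equilibrium is fixed.

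### A. From quantities to prices

We first bound the effect of a producer on the other markets.

**Lemma 3.** If $x$ and $\tilde x$ differ only in entry $i$, then $|p_j(\tilde x)-p_j(x)|\le2\eta$ for every $j\ne i$.

*Proof.* Suppose that $\mathcal U=\{j\ne i:p_j(\tilde x)-p_j(x)>2\eta\}$ is nonempty, and fix optimal flows for both profiles. For $j\in\mathcal U$ and $h\notin\mathcal U\cup\{i\}$, the difference $p_j-p_h$ strictly increases. By (1), the flow from $h$ to $j$ does not decrease.

The total flow from $i$ to $\mathcal U$ decreases by at most $2\sum_{j\in\mathcal U}C_{ij}\le2\eta\sum_{j\in\mathcal U}N_j$. Production in $\mathcal U$ is unchanged, so consumption there falls by at most this amount. By the definition of $\mathcal U$ it falls by strictly more, a contradiction. Exchanging $x$ and $\tilde x$ finishes the proof. ∎

Many small effects could still add up to a large one. The next lemma excludes this on average, with a bound independent of the number of markets.

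**Lemma 4.** $\langle\mathbb E(p_j-P_j)^2\rangle\le2\eta$.

*Proof.* Let $\hat x$ be an independent copy of $x$, and put $q_j=p_j(x_j,\hat x_{-j})$. We show that $q$ nearly minimizes $J_x$.

The pair $(x_j,q_j)$ has the same law as $(x_j,p_j)$. Hence the first sum in $J_x$ has the same expectation at $q$ as at $p$.

For a link joining $j$ and $h$, let $x^{jh}$ agree with $x$ in entries $j,h$ and with $\hat x$ elsewhere. This vector has the law of $x$. By Lemma 3, $q_j$ and $q_h$ are within $2\eta$ of $p_j(x^{jh})$ and $p_h(x^{jh})$, respectively. So $\mathbb E|q_j-q_h|\le\mathbb E|p_j-p_h|+4\eta$, and (2) gives
$$\frac12\sum_jN_j\,\mathbb E(q_j-p_j)^2\le4\eta\sum_kc_k=2\eta\sum_jd_j\le2\eta N.$$
Given $x_j$, the variables $q_j$ and $p_j$ are independent and identically distributed. Thus $\mathbb E(q_j-p_j)^2=2\,\mathbb E(p_j-P_j)^2$, and the claim follows. ∎

Set $s=\eta^{1/3}$ and $\mathcal E_h=\{|p_h-P_h|>s\}$. Lemma 4 and Chebyshev's inequality give
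$$\sum_hd_h\Pr(\mathcal E_h)\le2sN.\tag{9}$$
Define
$$X_j(t)=D_j(t)-d_j+2\sum_hC_{jh}\Pr(P_h\ge t).$$
This is what producer $j$ would expect to sell if it could post the price $t$, export fully to neighbors with $P_h\ge t$, and import fully from the others. It can almost secure the corresponding profit by choosing a quantity.

**Lemma 5.** There are numbers $\psi_j\ge0$ with $\langle\psi_j\rangle\le16s$ such that
$$(t-\gamma_j)X_j(t)\le v_j+N_j\psi_j\qquad\text{for all }j\text{ and all }t\ge\gamma_j.\tag{10}$$

*Proof.* Let $\xi=X_j(t)$. Then $\xi\le D_j(\gamma_j)+d_j\le2N_j$, and we may assume $\xi>0$. Put $\tilde p=p(\xi,x_{-j})$ and
$$Y=D_j(t)-d_j+2\sum_hC_{jh}\big(1[P_h\ge t]-1[\mathcal E_h]\big).$$
Suppose that $\tilde p_j<t-s-2\eta$. By Lemma 3, every neighbor $h$ for which $P_h\ge t$ and $\mathcal E_h$ fails has $\tilde p_h>\tilde p_j$. By (1), market $j$ exports at full capacity to all such neighbors. Its balance equation then gives $\xi\ge Y+N_j(t-\tilde p_j)$. In all cases, therefore,
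$$\tilde p_j\ge t-s-2\eta-\beta_j(\xi-Y)^+.$$
By independence, $2\sum_hC_{jh}1[P_h\ge t]$ has variance at most $\sum_hC_{jh}^2\le\eta N_j^2$. Hence $\mathbb E\tilde p_j\ge t-\psi_j/2$, where
$$\frac{\psi_j}2=s+2\eta+\sqrt\eta+2\beta_j\sum_hC_{jh}\Pr(\mathcal E_h)$$
does not depend on $t$. The equilibrium condition $v_j\ge\xi(\mathbb E\tilde p_j-\gamma_j)$ now gives (10). By (9) and $\eta\le1$, we have $\langle\psi_j\rangle/2\le s+2s+s+4s=8s$. ∎

### B. Almost all capacity is saturated

We can now prove the main result.

**Theorem 2.** Let $H=I$ and let Assumption 1 hold. On every network, in every equilibrium, and for every $\lambda\ge0$,
$$\sum_kc_k\Pr(|\Delta_k|\le\lambda)\le\frac N{\delta^2}\big(8\lambda+82\,\eta^{1/3}\big).\tag{11}$$
In particular, whichever optimal flow the SO selects, the expected fraction of total capacity that lies on unsaturated links is at most
$$\frac{164\,\eta^{1/3}}{\delta^2\langle a_j\rho_j\rangle}.\tag{12}$$

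*Proof.* We let each producer undercut its own expected price by $\kappa\in[0,\delta^2/8]$. By Lemma 2, (10) applies at $t=P_j-\kappa$. With (3) and $X_j(t)\le2N_j$, it gives
$$(P_j-\gamma_j)\big(X_j(P_j-\kappa)-x_j\big)\le N_j(\psi_j+2\kappa),$$
and hence
$$X_j(P_j-\kappa)-x_j\le8\delta^{-2}N_j(\psi_j+2\kappa).\tag{13}$$

We take expectations and sum over $j$. Demand is affine and total consumption equals total output, so
$$\sum_j\mathbb E\,D_j(P_j-\kappa)=\sum_j\mathbb E\,x_j+\kappa N.$$
By independence, a link $k$ joining $j$ and $h$ contributes to the remaining terms
$$2c_k\big(\Pr(P_h\ge P_j-\kappa)+\Pr(P_j\ge P_h-\kappa)-1\big)=2c_k\Pr(|P_j-P_h|\le\kappa).$$
Dropping $\kappa N\ge0$, we obtain from (13)
$$\sum_kc_k\Pr(|P_{\tau_k}-P_{\sigma_k}|\le\kappa)\le\delta^{-2}N(64s+8\kappa).\tag{14}$$
This also holds for $\kappa>\delta^2/8$, since the right-hand side then exceeds $N\ge\sum_kc_k$.

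If $|\Delta_k|\le\lambda$, then either $|P_{\tau_k}-P_{\sigma_k}|\le\lambda+2s$ or one of $\mathcal E_{\tau_k},\mathcal E_{\sigma_k}$ occurs. So (9) and (14) imply (11). By (1), an unsaturated link has $\Delta_k=0$. Setting $\lambda=0$ and dividing by $\sum_kc_k=N\langle a_j\rho_j\rangle/2$ gives (12). ∎

**Example 1.** Place identical markets on any connected regular graph of degree $n$, with equal capacities and a fixed import ratio $\rho\in(0,1)$. Then $\eta=\rho/n$. In every equilibrium the expected fraction of unsaturated links is $O(n^{-1/3})$, whatever the number of markets.

### C. The limiting distribution of prices

We turn to markets that have no underlying reason to trade.

**Assumption 2.** $\alpha_j=\alpha$, $\gamma_j=\gamma$, and $\rho_j=\rho\in(0,1)$ for all $j$.

Sizes and topology remain arbitrary. Now $\alpha-\gamma=1$ and $\delta=1-\rho$. In the simultaneous game, $x_j=N_j/2$ and $y=0$ form a Nash equilibrium, and by [1, Theorem 2] all Nash equilibria share its outputs and net imports. That model thus predicts the markup $1/2$ everywhere and no trade.

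Define
$$t_-=\frac{(1-\sqrt\rho)^2}2,\qquad t_+=\frac{1-\rho}2,\qquad T^*(t)=\frac{(t_+-t)^2}{2\rho\,t}\quad(t_-\le t\le t_+),$$
with $T^*=1$ below $t_-$ and $T^*=0$ above $t_+$. The identity
$$t_+^2=t_-(1+\rho-t_-)\tag{15}$$
gives $T^*(t_-)=1$, so $T^*$ is the tail of a continuous distribution.

**Theorem 3.** Let $H=I$ and let Assumption 2 hold. There is a constant $K$, depending only on $\rho$, such that on every network and in every equilibrium
$$\mathbb E\int_{\mathbb R}\big|\langle1[p_j-\gamma\ge t]\rangle-T^*(t)\big|\,dt\le K\eta^{1/6},\tag{16}$$
$$0\le\langle\beta_jv_j\rangle-\frac{(1-\rho)^2}4\le K\eta^{1/6}.\tag{17}$$

*Proof.* Subtract $\gamma$ from all prices, so that $\gamma=0$ and $\alpha=1$. Implied constants depend only on $\rho$. By (4) and (5), $P_j\in[t_-,2]$, $|p_j|\le2$, and $w_j:=\beta_jv_j\le1$. Put
$$T_j(t)=\Pr(P_j\ge t),\qquad U_j=\frac1{d_j}\sum_hC_{jh}T_h,\qquad T=\langle T_j\rangle,\qquad w=\langle w_j\rangle.$$
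Since $d_j=\rho N_j$ and $C$ is symmetric, $\langle U_j\rangle=T$. Lemma 5 states that, for $t\ge0$,
$$g_j(t):=w_j-t(\delta-t)-2\rho tU_j(t)\ge-\psi_j.\tag{18}$$
The average of these slacks is
$$g(t)=w-t(\delta-t)-2\rho tT(t).\tag{19}$$

*Step 1: a weighted balance equation.* Multiply $x_j=N_j(1-p_j)-r_j$ by $\phi(p_j)$, where $\phi(t)=t|t|$, and sum over $j$. Since $\phi$ is increasing, (1) gives
$$\sum_jx_j\phi(p_j)=\sum_jN_j(1-p_j)\phi(p_j)-\sum_kc_k|\phi(p_{\tau_k})-\phi(p_{\sigma_k})|.$$
Replacing $p$ by $P$ causes an error $O(\sum_jN_j|p_j-P_j|)$, whose expectation is $O(N\sqrt\eta)$ by Lemma 4. For $j\ne h$, independence gives
$$\mathbb E|P_j^2-P_h^2|=\mathbb EP_j^2+\mathbb EP_h^2-2\Big(t_-^2+\int_{t_-}^22t\,T_jT_h\,dt\Big).$$
Using $x_jP_j=v_j$ and dividing by $N$, we find
$$\langle w_j\mathbb EP_j\rangle=\langle\mathbb E[P_j^2(\delta-P_j)]\rangle+\rho t_-^2+2\rho\int_{t_-}^2t\langle T_jU_j\rangle\,dt+O(\sqrt\eta).\tag{20}$$

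*Step 2: removing the topology.* In (20), substitute
$$\mathbb EP_j=t_-+\int_{t_-}^2T_j\,dt,\qquad \mathbb E[P_j^2(\delta-P_j)]=t_-^2(\delta-t_-)+\int_{t_-}^2(2\delta t-3t^2)T_j\,dt.$$
By the definition of $g_j$,
$$\langle w_jT_j\rangle=\langle g_jT_j\rangle+t(\delta-t)T+2\rho t\langle T_jU_j\rangle.$$
The terms in $\langle T_jU_j\rangle$ cancel, leaving
$$t_-w-t_-^2(1-t_-)+\int_{t_-}^2\langle g_jT_j\rangle\,dt=\int_{t_-}^2t(\delta-2t)T\,dt+O(\sqrt\eta).\tag{21}$$
As $t$ goes from $t_-$ to $t_+$, the variable $b=t(\delta-t)$ goes from $t_-(1-t_-)-\rho t_-$ to $t_-(1-t_-)+\rho t_-$, by (15). Since $db=(\delta-2t)\,dt$, equation (19) yields
$$\int_{t_-}^{t_+}t(\delta-2t)T\,dt=t_-w-t_-^2(1-t_-)-\frac1{2\rho}\int_{t_-}^{t_+}(\delta-2t)g\,dt.$$
Inserting this in (21) and using $\delta=2t_+$, we get
$$\int_{t_-}^2\langle g_jT_j\rangle\,dt+\frac1\rho\int_{t_-}^{t_+}(t_+-t)g\,dt+2\int_{t_+}^2t(t-t_+)T\,dt=O(\sqrt\eta).$$
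By (18), each integrand is bounded below by $-O(\eta^{1/3})$. Therefore
$$\int_{t_-}^{t_+}(t_+-t)|g|\,dt+\int_{t_+}^2(t-t_+)T\,dt=O(\eta^{1/3}).\tag{22}$$

*Step 3: profits.* Let $\omega=w-t_+^2$. By (3), $\omega\in[0,1]$. From $T\le1$, (15), and (19), we have $g(t)\ge\omega-2(t-t_-)$ for $t\ge t_-$. Put $\zeta=(t_+-t_-)/2=\sqrt\rho(1-\sqrt\rho)/2\le1/8$. On $[t_-,t_-+\zeta\omega]$, both $g\ge\omega/2$ and $t_+-t\ge\zeta$ hold. Thus (22) gives $\zeta^2\omega^2=O(\eta^{1/3})$, which is (17).

*Step 4: prices.* The functions $g$ and $T$ are bounded on $[t_-,2]$. Treating the points within $\eta^{1/6}$ of $t_+$ separately, we deduce from (22) that
$$\int_{t_-}^{t_+}|g|\,dt+\int_{t_+}^2T\,dt=O(\eta^{1/6}).$$
On $[t_-,t_+]$, equation (19) reads $2\rho t(T-T^*)=\omega-g$. Hence $\int_{\mathbb R}|T-T^*|\,dt=O(\eta^{1/6})$.

Finally, $\rho N_j=\sum_hC_{jh}\le\eta N$. The average $\langle1[P_j\ge t]\rangle$ therefore has variance at most $\eta/\rho$. Its mean is $T(t)$, and it is deterministic outside $[t_-,2]$. Replacing $P_j$ by $p_j$ changes it by at most $\langle|p_j-P_j|\rangle$ in $L^1(dt)$, and this has expectation $O(\sqrt\eta)$. This proves (16). ∎

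**Remark 2.** The integral in (16) is the Wasserstein distance between the realized distribution of markups and the limit law. The dispersion is thus visible across markets in a single play of the game. By (17), producers earn on average almost exactly what they can guarantee by accepting full imports.

## V. A case study: the complete network

Consider $m$ identical markets with $\beta_j=1$ on the complete graph, with $c_k=\rho/(m-1)$ and $0<\rho<1$. Prices are again measured net of marginal cost.

**Example 2.** Let $H=I$. The uncongested Cournot profile $x_j=m/(m+1)$ has markup $1/(m+1)$, profit $m/(m+1)^2$, and no trade. A producer who deviates to $\xi$ receives the price of the pooled market, truncated to $[1-\xi-\rho,\,1-\xi+\rho]$. Its best profit is the larger of $m/(m+1)^2$ and $(1-\rho)^2/4$. The profile is therefore an equilibrium exactly when
$$\rho\ge1-\frac{2\sqrt m}{m+1},$$
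a threshold of the kind found in [2], [3]. The same argument shows that for $\rho\ge1$ it is an equilibrium for every $m$. So the threshold $\rho=1$ in Example 1 is sharp.

For $\rho=2/5$, nine markets admit an equilibrium with markup $0.1$ and no flow. Keep $\rho$ fixed and let $m\to\infty$. By Theorems 2 and 3, almost all links saturate in every equilibrium, and markups spread over $[t_-,t_+]\approx[0.068,\,0.3]$. Their mean tends to
$$\int_0^{t_+}T^*\,dt=\frac{(1-\rho)^2}{8\rho}\ln\frac{1+\sqrt\rho}{1-\sqrt\rho}-\frac{(1-\sqrt\rho)^2}{4\sqrt\rho}\approx0.114.$$
With the same import capacity per market, the large network has a higher average price than this nine-market equilibrium.

Now let the same lines have equal reactances and obey DC power flow. The corresponding matrix in [1] is $H=B'B/m$.

**Theorem 4.** On this network with $H=B'B/m$, let $\bar P=\langle\mathbb Ep_j\rangle$. In every equilibrium,
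$$\langle\mathbb E(p_j-\bar P)^2\rangle\le6/\sqrt m,$$
and the expected fraction of saturated links is at most $Km^{-1/4}$, where $K$ depends only on $\rho$.

*Proof.* The flows are $f=B'r/m$, so
$$\mathcal R=\Big\{r:\ \mathbf 1'r=0,\ \max_jr_j-\min_jr_j\le\frac{m\rho}{m-1}\Big\}.$$
For any profile, let $\bar x=\langle x_j\rangle$ and $\bar p=\langle p_j\rangle=1-\bar x$. If $r_j<\max_hr_h$, then $e_j-\mathbf 1/m$ is a feasible direction, and Lemma 1(i) gives $p_j\le\bar p$. Thus $p_j>\bar p$ implies $r_j\ge0$. Likewise, $p_j<\bar p$ implies $r_j\le0$. Since $p_j-\bar p=\bar x-x_j-r_j$, we conclude that
$$|p_j-\bar p|\le|x_j-\bar x|.\tag{23}$$

In equilibrium, $\bar P\ge t_-$ by (4). Let producer $j$ deviate to $\xi=\mathbb E\bar x=1-\bar P\in[0,1]$, and let $\hat x$ be the new average output. Outputs are independent and lie in $[0,2]$, so $\mathbb E|\hat x-\xi|\le m^{-1/2}+2/m\le3/\sqrt m$. By (23), the deviator's price is at least $\bar P-2|\hat x-\xi|$. Hence
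$$v_j\ge\xi\bar P-6/\sqrt m\qquad\text{for every }j.$$
On the other hand, Lemma 1(i) gives $p'r\ge0$, so $\sum_jx_jp_j\le\sum_jp_j(1-p_j)$ and
$$\langle v_j\rangle\le\xi\bar P-\langle\mathbb E(p_j-\bar P)^2\rangle.$$
These two inequalities prove the first claim, and also show that $\langle|v_j-\xi\bar P|\rangle\le12/\sqrt m$.

The identities
$$\bar P(x_j-\xi)=x_j(\bar P-P_j)+(v_j-\xi\bar P),\qquad r_j=(\bar P-p_j)+(\xi-x_j)$$
now give $\langle\mathbb E|r_j|\rangle=O(m^{-1/4})$. A link joining $j$ and $h$ can be saturated only if $|r_j|+|r_h|\ge\rho$. The fraction of saturated links is therefore at most $2\langle|r_j|\rangle/\rho$. ∎

The difference between the two flow models lies in (23). Under Kirchhoff's law, a producer obtains the average price by supplying the average quantity. With controllable flows, the SO can send cheap output to its market selectively.

## VI. Conclusion

We have shown that pivotal local producers who anticipate the dispatch can generate extensive congestion without any differences in cost or demand. With many small controllable links they saturate almost all capacity, and for markets that differ only in size and share an import ratio, the resulting price distribution is explicit.

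Theorems 2 and 3 are informative only for very small $\eta$, and we do not claim that their exponents are optimal. For sparse grids, Theorem 1 is the relevant statement. We have not determined the limiting price level in Theorem 4. Extensions to several producers per market, to increasing marginal costs, and to general meshed DC networks remain open.
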